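\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\fl}{f{}l}
\DeclareMathOperator{\rk}{rk}
\newcommand*{\uu}{{\bm u}}
\newcommand*{\trans}{^{\top}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\opt}[1]{\varepsilon^{\star}_{\mathtt{#1}}}
\newcommand*{\FTS}{\mathtt{Fast2Sum}}

\title{A staircase law for the optimal rounding error of\\
straight-line algorithms in the standard model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Most rounding error analyses assume only that each arithmetic operation has
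relative error at most \(\uu\).
We determine the best componentwise error bounds that this standard model can
yield for summation, dot products, matrix multiplication, triangular solves,
and LU factorization without pivoting.
The optimum is taken over all straight-line (branch-free) algorithms built
from \(+,-,\times,/\), of any length and with arbitrary real constants.
It is a staircase in the dimension \(n\).
For fixed \(k\geq1\) and \(\uu^{-(k-1)}\ll n\ll\uu^{-k}\), as \(\uu\to0\), it is
asymptotic to \((k+1)\uu\) for sums, triangular solves, and LU factorization,
and to \((k+2)\uu\) for dot products and matrix multiplication.
A cascade of compensated sums with eight additions per term attains these
values.
In particular, within this class of algorithms, both terms of the summation
bound \(2\uu+O(n\uu^2)\) are optimal, and no bound \(O(\uu)\) holds for all
\(n\).
For summation, the same staircase holds for algorithms that add, subtract,
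compare, and loop, provided that their nonzero constants are binary
floating-point numbers of modulus between \(\uu\) and \(1/\uu\).
The lower bounds concern the standard model, and do not apply to analyses that
use further properties of IEEE arithmetic.

\medskip
\noindent\textbf{Keywords:}
Rounding error analysis, lower bounds, compensated summation, LU factorization,
quasi-linear functionals

\medskip
\noindent\textbf{AMS subject classifications (2020).} 65G50, 65F05, 68Q17
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The standard model of rounding~\cite{Wilkinson1963,Higham2002} says that each
operation commits a relative error of at most \(\uu\), and says nothing else.
A bound proved in this model therefore survives a change of radix, number
format, or rounding rule.
Carson, Ma, and Shao~\cite{CMS2026} recently built a modular analysis on this
kind of assumption.
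Each computational kernel is described by one error constant, and the
constants are combined into backward error bounds for triangular solves and LU
factorization.
Their notation
\[
\gamma_n=(1-\uu)^{-n}-1
\]
covers the range \(n\uu\geq1\), which low precision has made common.
They also show that compensated summation~\cite{Kahan1965} removes \(n\) from
the leading terms.
This gives \(3\uu+O(n\uu^2)\) for triangular solves and \(5\uu+O(n\uu^2)\) for
non-block LU factorization.

The dimension returns through the second-order term as soon as \(n\uu\) is
large.
Pairwise summation avoids that term, but its error is about \(\uu\log_2n\).
One would like to know whether these are defects of particular algorithms.
How small can the error constant of a kernel be, if any algorithm may be used
and only the standard model may be assumed?
Can it be \(O(\uu)\) for all \(n\)?

We answer these questions for straight-line algorithms with arbitrary real
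constants and no limit on the number of operations.
Let \(\eps^\star\) denote the best possible componentwise error constant.
For each fixed \(k\geq1\), if \(\uu\to0\) and \(\uu^{-(k-1)}\ll n\ll\uu^{-k}\),
then
\begin{equation}
\label{eq:staircase}
\eps^\star\sim
\begin{cases}
(k+1)\uu&\text{for sums, triangular solves, and LU without pivoting},\\
(k+2)\uu&\text{for dot products and matrix multiplication}.
\end{cases}
\end{equation}
Thus the best replacement for \(\gamma_n\) is roughly \(\gamma_{k+1}\) or
\(\gamma_{k+2}\), with \(k=\lceil\log n/\log(1/\uu)\rceil\).
The optimal error rises by one unit roundoff when \(n\) passes the order of
\(1/\uu\), and again at each higher power.
The condition \(n\uu<1\) can be removed from the notation, but it marks a real
threshold of the model.
For summation we also treat algorithms that branch, under a restriction on
their constants.
If they only add and subtract, then~\eqref{eq:staircase} is unchanged.
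Multiplications, divisions, and square roots can save at most one unit.

The main work lies in the lower bounds.
A first-order analysis cannot prove them, since it does not see any step
beyond the first, and since higher-order terms may dominate in a long
algorithm.
We instead run the algorithm many times, on all unit vectors, and choose the
rounding errors so that the runs satisfy one nonlinear equation exactly after
every operation.
At the output, this equation forces two runs to disagree.
It is built from a variant of the rearrangement functional that
Kalton~\cite{Kalton1978} used for the three space problem in functional
analysis; see also Ribe~\cite{Ribe1979}.
Our variant has a step function in place of Kalton's logarithm.

The algorithm that attains~\eqref{eq:staircase} is assembled from known parts.
It uses a form of Dekker's double-length addition~\cite{Dekker1971} inside a
multilevel blocked sum, as in the superblock family~\cite{CWC2008}.
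Blocking and compensation have been combined before, for example
in~\cite{Klein2006,BHM2020}.
The bound \(2\uu+O(n\uu^2)\) is traditionally stated for Kahan's original
loop~\cite[(4.9)]{Higham2002}.
Hallman and Ipsen~\cite{HI2021} found that the standard model gives that loop
the leading term \(3\uu\).
The variant used here does have the leading term \(2\uu\).

Earlier optimality results address different questions.
Kao and Wang~\cite{KW2000} optimize over the orderings of a sum, which excludes
compensation.
Viten'ko~\cite{Vitenko1968}, as reported in~\cite{Higham1993}, proved an
optimality property of pairwise summation in the weaker model without a guard
digit.
Miller~\cite{Miller1975} bounded the number of operations that strongly stable
algorithms need.
Closest to our setting is the work of Demmel, Dumitriu, and
Holtz~\cite{DDH2006}, who prove impossibility results for whole classes of
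algorithms in the standard model.
They ask whether a fixed polynomial, such as \(x_1+x_2+x_3\), can be evaluated
with small relative error.
We know of no earlier lower bound in this model that grows with \(n\) and
applies to all backward stable straight-line summation algorithms.

Our lower bounds are statements about the model.
In IEEE arithmetic some operations are exact, and sums can be correctly
rounded~\cite{ROO2008}.
The linear bounds of Rump and Jeannerod~\cite{RJ2014} also use more than the
standard model.
Formula~\eqref{eq:staircase} tells us at what accuracy such additional
assumptions become necessary for straight-line algorithms.

Section~\ref{sec:model} defines the model and the optimal error constants.
Section~\ref{sec:optimal} states the upper bounds, the lower bounds, and their
consequences.
The proofs are collected in the appendices.

\section{Rounding Model and Optimal Error Constants}
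\label{sec:model}

For \(\circ\in\{+,-,\times,/\}\) and \(0<\uu<1\), we assume that
\begin{equation}
\label{eq:model}
\fl(a\circ b)=(a\circ b)(1+\delta),\qquad\abs{\delta}\leq\uu.
\end{equation}
As in~\cite{DDH2006}, the inputs are real numbers, changes of sign are exact,
and each operation has its own, otherwise arbitrary, real \(\delta\).

A \emph{straight-line algorithm} is a finite list of such operations.
Each operand and each output is, up to sign, an input, a real constant, or the
result of an earlier operation.
The list and the constants may depend on \(n\) and \(\uu\).
A \emph{run} is an execution on one input with one admissible choice of the
errors \(\delta\).

An algorithm has \emph{error constant} \(\eps\) if every run satisfies the
corresponding inequality in Table~\ref{tab:kernels}.
These are componentwise bounds of the form used in~\cite{CMS2026}.
No run may divide by zero, with one exception.
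An LU algorithm may break down in this way unless the leading principal
submatrix of order \(n-1\) is the identity, and its bound is required only in
the runs that complete.

We write \(\opt{sum}(n)\), \(\opt{dot}(n)\), and so on, for the infimum of the
error constants of all straight-line algorithms.
The dependence on \(\uu\) is suppressed.
We have \(\opt{gemm}(n)=\opt{dot}(n)\), because a matrix product consists of
dot products, and a dot product can be padded with zeros to a matrix product.

\begin{table}[!tb]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{The kernels and their error constants.
Absolute values and inequalities are componentwise.
The factor \(\hat L\) is unit lower triangular and \(\hat U\) is upper
triangular.}
\label{tab:kernels}
\medskip
\begin{tabular}{lll}
\hline
Kernel & Data & Required bound\\
\hline
\texttt{sum} & \(x\in\mathbb R^n\) &
\(\abs{\hat s-\sum_ix_i}\leq\eps\sum_i\abs{x_i}\)\\
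\texttt{dot} & \(x,y\in\mathbb R^n\) &
\(\abs{\hat s-x\trans y}\leq\eps\abs{x}\trans\abs{y}\)\\
\texttt{gemm} & \(A\), \(B\) with inner dimension \(n\) &
\(\abs{\hat C-AB}\leq\eps\abs{A}\abs{B}\)\\
\texttt{trsv} & nonsingular lower triangular \(T\), \(b\in\mathbb R^n\) &
\(\abs{b-T\hat x}\leq\eps\abs{T}\abs{\hat x}\)\\
\texttt{getrf} & \(A\in\mathbb R^{n\times n}\) &
\(\abs{A-\hat L\hat U}\leq\eps\abs{\hat L}\abs{\hat U}\)\\
\hline
\end{tabular}
\end{table}

The following example shows what remains of compensation in this model.

\begin{example}
The transformation \((s,e)=\FTS(a,b)\), defined by
\[
s=\fl(a+b),\qquad z=\fl(s-a),\qquad e=\fl(b-z).
\]
\end{example}

We make no assumption on the relative size of \(a\) and \(b\).
Let \(\delta_1,\delta_2,\delta_3\) be the three errors, and put
\(r=\delta_1(a+b)\).
Then \(s=a+b+r\) and \(e=-(r+\delta_2(b+r))(1+\delta_3)\), so
\begin{equation}
\label{eq:fts}
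\begin{split}
\abs{s+e-(a+b)}&\leq\uu(1+\uu)\abs{b}+(2+\uu)\uu^2\abs{a+b},\\
\abs{e}&\leq\uu(1+\uu)\bigl(\abs{b}+(1+\uu)\abs{a+b}\bigr).
\end{split}
\end{equation}
The second operand is perturbed at order \(\uu\), and the first only at order
\(\uu^2\).
A running sum can therefore absorb nearly \(1/\uu\) terms at a cost of one unit
roundoff.
The staircase expresses that no straight-line algorithm merges terms more
cheaply.

\section{Optimal Rounding Error Bounds}
\label{sec:optimal}

\subsection{Upper bounds from cascaded compensated summation}
\label{sec:upper}

We represent a partial sum by a pair \((a,a')\), which stands for \(a+a'\).
The sum \((h,h')=(a,a')\oplus(b,b')\) of two pairs is computed with eight
additions:
\[
(s,e)=\FTS(a,b),\qquad c=\fl\bigl(\fl(a'+b')+e\bigr),\qquad (h,h')=\FTS(s,c).
\]
We say that \((a,a')\) has \emph{weight} \(A\) if \(\abs{a+a'}\leq A\) and
\(\abs{a'}\leq2\uu A\).

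\begin{lemma}
\label{lem:pair}
Let \(\uu\leq1/16\), let \((a,a')\) and \((b,b')\) have weights \(A\) and
\(B\), and put \(H=(1+20\uu^2)(A+(1+\uu)B)\).
Then \((h,h')\) has weight \(H\), and
\[
\abs{(h+h')-(a+a')-(b+b')}\leq H-A-B.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:upper}.
\end{proof}

Algorithm~\ref{alg:cascade} arranges these additions in \(k\) levels, so that
each term lies in a second operand at most \(k\) times.
We use it for the sums in dot products, in substitution, and in Doolittle's
form of LU factorization.

\begin{algorithm}[!tb]
\caption{Cascaded compensated summation}
\label{alg:cascade}
\begin{algorithmic}[1]
\REQUIRE Numbers \(x_1,\dotsc,x_n\) and a number of levels \(k\geq1\).
\ENSURE An approximation \(\hat s\) to \(x_1+\dotsb+x_n\).
\STATE Set \(m=\lceil n^{1/k}\rceil\) and form the list
\((x_1,0),\dotsc,(x_n,0)\).
\FOR{\(j=1:k\)}
\STATE Cut the list into consecutive groups of \(m\) pairs (the last may be
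shorter).
\STATE Replace each group by its sum under \(\oplus\), taken from left to
right.
\ENDFOR
\STATE Return \(\hat s=\fl(h+h')\), where \((h,h')\) is the remaining pair.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bounds]
\label{thm:upper}
Let \(\uu\leq1/16\), let \(k\geq1\) be an integer, and put
\(\nu=\exp(20kn^{1/k}\uu^2)-1\).
Then
\[
\opt{sum}(n)\leq(1+\nu)(1+\gamma_{k+1})-1,\qquad
\opt{dot}(n)\leq(1+\nu)(1+\gamma_{k+2})-1.
\]
If \(\nu<1\), then also
\[
\opt{trsv}(n),\ \opt{getrf}(n)\leq\frac{1+\nu}{1-\nu}(1+\gamma_{k+1})-1.
\]
Each bound is achieved with a constant multiple of the classical operation
count.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:upper}.
\end{proof}

\subsection{Lower bounds for straight-line algorithms}
\label{sec:lower}

We begin with the functional that drives the lower bound.
Let \(\Omega\) be a finite ordered set, let \(k,d\geq1\) and \(q\geq2\) be
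integers, and put \(s_j=q^{j-1}d\) for \(j=1,\dotsc,k\).
For \(X\in\mathbb R^\Omega\), sort the nonnegative entries and the negative
entries separately by decreasing modulus, breaking ties by the order of
\(\Omega\).
Let \(\rk_X(\omega)\geq1\) be the position of \(X_\omega\) in its list.
Define
\[
\ell_X(\omega)=\#\{j:s_j<\rk_X(\omega)\},\qquad
F(X)=\sum_\omega\ell_X(\omega)X_\omega,\qquad
S(X)=\sum_\omega X_\omega.
\]
The next lemma says that \(F\) vanishes on concentrated vectors, is close to
\(kS\) on flat vectors, and is nearly additive.

\begin{lemma}
\label{lem:functional}
The function \(F\) satisfies \(F(cX)=cF(X)\) for all real \(c\), and
\(F(X)=0\) if \(X\) has at most \(d\) nonzero entries.
Moreover,
\begin{align}
\abs{F(X)-kS(X)}&\leq2q^{k-1}d\norm{X}_\infty,\label{eq:flat}\\
\abs{F(X)-F(Y)}&\leq k\norm{X-Y}_1,\label{eq:lipschitz}\\
\abs{F(X+Y)-F(X)-F(Y)}&\leq\norm{X+Y}_1
+\frac{8(k-1)}{q}\max\{\norm{X}_1,\norm{Y}_1\}.\label{eq:defect}
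\end{align}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:functional}.
\end{proof}

The coefficient of \(\norm{X+Y}_1\) in~\eqref{eq:defect} is \(1\), whatever the
value of \(k\).
This is what makes the constants below sharp.

A \emph{linear scheme} starts from \(v_j=x_j\) for \(j\leq n\), computes
\begin{equation}
\label{eq:scheme}
v_g=(1+\delta_g)\bigl(\alpha_gv_{l(g)}+\beta_gv_{r(g)}\bigr),\qquad
l(g)<r(g)<g,\qquad g=n+1,\dotsc,N,
\end{equation}
and outputs \(v_N\).
Here \(N>n\), the \(\alpha_g\) and \(\beta_g\) are fixed real numbers, and
\(\abs{\delta_g}\leq\uu\).
The scheme is \emph{\(\eps\)-accurate} if \(\abs{v_N-1}\leq\eps\) in every run
whose input is a coordinate vector \(e_i\).

In the rest of this subsection, \(k\geq1\) is an integer and
\begin{equation}
\label{eq:parameters}
(k+1)\uu\leq\rho\leq\frac1{10},\qquad
n_0=\biggl\lceil\frac1\rho\Bigl(\frac{16k}{\rho^2\uu}\Bigr)^{k-1}\biggr\rceil.
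\end{equation}

\begin{lemma}[Linear schemes]
\label{lem:scheme}
Assume~\eqref{eq:parameters} and \(n\geq n_0\).
If a linear scheme is \(\eps\)-accurate, then \(\eps\geq(1-10\rho)(k+1)\uu\).
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:scheme}.
\end{proof}

Nonlinear operations do not help, because they disappear when the input is
scaled towards zero.
The argument resembles the pruning technique of~\cite[Section~4.3]{DDH2006}.

\begin{lemma}[Linearization]
\label{lem:linearization}
Let \(n\geq2\) and \(\eps<1\).
\begin{enumerate}
\item If a straight-line summation algorithm has error constant \(\eps\), then
some linear scheme with \(n\) inputs is \(\eps\)-accurate.
\item If a straight-line dot product algorithm has error constant \(\eps\),
then some linear scheme with \(n\) inputs is
\((\eps-(1-\eps)\uu)\)-accurate.
\end{enumerate}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:linearization}.
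\end{proof}

Finally, a triangular solver or an LU algorithm can be used to refine a dot
product, at the price of one more rounding.

\begin{lemma}[Refinement]
\label{lem:refinement}
Let \(m<n\) and \(\uu\leq\zeta\leq1/4\).
Suppose that some straight-line algorithm for dot products of length \(m\) has
error constant \(\zeta\).
If a straight-line algorithm for \texttt{trsv} or \texttt{getrf} of order \(n\)
has error constant \(\eps\leq\zeta\), then
\[
\opt{dot}(m)\leq\eps+\uu+O(\zeta^2),
\]
where the implied constant is absolute.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:refinement}.
\end{proof}

These lemmas yield our main result.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Assume~\eqref{eq:parameters}.
If \(n\geq n_0\), then
\[
\opt{sum}(n)\geq(1-10\rho)(k+1)\uu,\qquad
\opt{dot}(n)=\opt{gemm}(n)\geq(1-10\rho)(k+2)\uu.
\]
If \(n>n_0\), then, with an absolute constant \(C\geq10\),
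\[
\opt{trsv}(n),\ \opt{getrf}(n)\geq(1-C\rho)(k+1)\uu.
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
For \(k=1\) the summation bound is close to the optimum at ordinary sizes.
If \(n\geq10\) and \(\uu\leq1/20\), the choice \(\rho=\max\{2\uu,1/n\}\) gives
\[
\opt{sum}(n)\geq2\uu\bigl(1-10\max\{2\uu,1/n\}\bigr).
\]
For \(k\geq2\) the constant in \(n_0\) is large, and we have not optimized it.
\end{remark}

\begin{remark}
In the runs used for the summation bound, every multiplication and division is
exact.
That bound therefore persists if, for example, scaling by powers of two is
assumed to be free of error.
\end{remark}

\subsection{Optimal bounds for different problem sizes}
\label{sec:regimes}

Theorems~\ref{thm:upper} and~\ref{thm:lower} meet whenever \(n\) lies well
between two consecutive powers of \(1/\uu\).

\begin{corollary}[The staircase law]
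\label{cor:staircase}
Fix an integer \(k\geq1\).
Let \(\uu\to0\), with \(n\uu^{k-1}\to\infty\) and \(n\uu^k\to0\).
Then
\[
\frac{\opt{sum}(n)}{\uu},\ \frac{\opt{trsv}(n)}{\uu},\
\frac{\opt{getrf}(n)}{\uu}\longrightarrow k+1,\qquad
\frac{\opt{dot}(n)}{\uu}=\frac{\opt{gemm}(n)}{\uu}\longrightarrow k+2.
\]
\end{corollary}

The order of magnitude can be given without fixing \(k\).

\begin{corollary}[Dependence on the dimension]
\label{cor:order}
There are absolute constants \(c_0,c_1,c_2>0\) with the following property.
Let \(\uu\leq c_0\), \(n\geq1/c_0\), and \(\kappa=1+\log n/\log(1/\uu)\).
For each kernel in Table~\ref{tab:kernels},
\[
\eps^\star(n)\geq c_1\min\{1,\kappa\uu\},\qquad\text{and}\qquad
\eps^\star(n)\leq c_2\kappa\uu\quad\text{if }\kappa\uu\leq c_0.
\]
\end{corollary}

We also obtain the trade-off between the first- and second-order terms of a
summation bound.
The case \(c=2\) shows that neither term of \(2\uu+O(n\uu^2)\) can be improved
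on its own.

\begin{corollary}[Second-order terms]
\label{cor:second}
Suppose that \(\opt{sum}(n)\leq c\uu+f(n)\uu^2\) for all \(n\) and all
\(\uu\leq u_0\), where \(c\) and \(u_0>0\) are constants.
Then \(c\geq2\) and, with \(k=\lfloor c\rfloor-1\),
\[
\liminf_{n\to\infty}\frac{f(n)}{n^{1/k}}>0.
\]
Conversely, for each fixed \(k\geq1\), such a bound holds with \(c=k+1\) and
\(f(n)=O(n^{1/k})\).
\end{corollary}

\begin{proof}[Proof of Corollaries~\ref{cor:staircase}--\ref{cor:second}]
Given in Appendix~\ref{app:regimes}.
\end{proof}

Table~\ref{tab:comparison} compares these values with the compensated bounds
of~\cite{CMS2026}.
For \(1\ll n\ll1/\uu\), the leading term \(3\uu\) for dot products and matrix
products is optimal, while those for triangular solves and LU factorization
can be lowered to \(2\uu\).

\begin{table}[!tb]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Leading terms of the error constants.
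Each bound from~\cite{CMS2026} has a remainder \(O(n\uu^2)\).
The last three columns give the optimum over straight-line algorithms.}
\label{tab:comparison}
\medskip
\begin{tabular}{l|c|ccc}
\hline
Kernel & Stated in~\cite{CMS2026} & \(1\ll n\ll\uu^{-1}\) &
\(\uu^{-1}\ll n\ll\uu^{-2}\) & \(\uu^{1-k}\ll n\ll\uu^{-k}\)\\
\hline
\texttt{sum} & \(2\uu\) & \(2\uu\) & \(3\uu\) & \((k+1)\uu\)\\
\texttt{dot}, \texttt{gemm} & \(3\uu\) & \(3\uu\) & \(4\uu\) & \((k+2)\uu\)\\
\texttt{trsv} & \(3\uu\) & \(2\uu\) & \(3\uu\) & \((k+1)\uu\)\\
\texttt{getrf} & \(5\uu\) (block: \(6\uu\)) & \(2\uu\) & \(3\uu\) &
\((k+1)\uu\)\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Corollary~\ref{cor:staircase} also holds in the model
\(\fl(a\circ b)=(a\circ b)/(1+\delta)\).
That model allows every run of~\eqref{eq:model} with unit roundoff
\(\uu/(1+\uu)\), and each of its runs is a run of~\eqref{eq:model} with unit
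roundoff \(\uu/(1-\uu)\).
\end{remark}

\subsection{Lower bounds for summation with branching}
\label{sec:branching}

Many accurate summation methods sort their data, compare intermediate results,
or iterate~\cite{Neumaier1974,Priest1992}.
To include them, we define a \emph{branching algorithm} as one that may also
copy and exactly compare stored values.
Its next instruction may depend in any way on the outcomes of the earlier
comparisons.
Every run must stop, without an undefined operation, and return a stored value.
Square roots, if used, have relative error at most \(\uu\).

Some restriction on the constants is now necessary.
An algorithm that knows all the numbers \(\pm(1+\uu)^j\), \(j\in\mathbb Z\), can
locate each input by comparisons and return a tabulated constant.
Its error is \(O(\uu)\) for all \(n\), and it performs no arithmetic.
We call the constants \emph{moderate} if their nonzero moduli lie in
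\([\uu,1/\uu]\) and any two distinct ones differ by a factor of at least
\(1+\uu\).
This allows all binary floating-point numbers with unit roundoff \(\uu\) in
that range.

\begin{theorem}[Branching algorithms]
\label{thm:branching}
Let \(k\geq1\) be an integer, \((k+1)\uu\leq\rho\leq1/10\), and
\(n\geq e^{2k/\rho}\uu^{1-k}\).
Let a branching summation algorithm with moderate constants have error constant
\(\eps\).
\begin{enumerate}
\item If its operations are among \(+,-,\times,/,\sqrt{\ }\), then
\(\eps\geq(1-5\rho)k\uu\).
\item If its only arithmetic operations are \(+\) and \(-\), then
\(\eps\geq(1-5\rho)(k+1)\uu\).
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:branching}.
\end{proof}

Algorithm~\ref{alg:cascade} belongs to the second class, so the staircase law
for summation holds in that class too.
The proof is independent of Section~\ref{sec:lower}.
It distorts a suitable run by an increasing function, which no comparison can
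detect.

\section{Concluding Remarks}
\label{sec:conclusions}

For straight-line algorithms in the standard model, we have found the optimal
error constants of five basic kernels, asymptotically and between consecutive
powers of \(1/\uu\).
Each factor \(1/\uu\) in the dimension costs one unit roundoff.
Eight additions per term suffice to reach this limit, and further work does not
improve the leading term.
These values are the smallest kernel constants that such algorithms can supply
to a modular analysis based on~\eqref{eq:model} alone.

Several cases remain open.
We have not determined the shape of the transition when \(n\uu^k\) is of order
one.
For branching algorithms that multiply, Theorem~\ref{thm:branching} leaves a
gap of one unit.
Our lower bounds are not stated for pivoted LU factorization or for fused
operations.
They also rely on biased errors, so they do not limit probabilistic bounds
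under stochastic rounding.

\appendix

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Put \(M=A+B\).
We have \(\abs{b}\leq(1+2\uu)B\) and \(\abs{a+b}\leq(1+2\uu)M\).
Since \(\uu\leq1/16\), the bounds~\eqref{eq:fts} give
\[
\abs{s+e-(a+b)}\leq\uu B+5.5\uu^2M,\qquad\abs{e}\leq2.5\uu M.
\]
As \(\abs{a'+b'}\leq2\uu M\), the two additions that form \(c\) commit errors
of at most \(2\uu^2M\) and \(4.7\uu^2M\), and \(\abs{c}\leq5\uu M\).
Hence
\[
\abs{s+c-(a+a')-(b+b')}\leq\uu B+12.2\uu^2M,\qquad\abs{s+c}\leq1.12M.
\]
A second use of~\eqref{eq:fts} gives \(\abs{h+h'-(s+c)}\leq7.7\uu^2M\) and
\(\abs{h'}\leq1.6\uu M\).
The total error is at most \(\uu B+20\uu^2M\leq H-A-B\).
It follows that \(\abs{h+h'}\leq H\), and also \(\abs{h'}\leq2\uu H\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Give \((x_i,0)\) the weight \(\abs{x_i}\), and assign the other weights by
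Lemma~\ref{lem:pair}.
The local error bounds telescope, so the error of the last pair is at most its
weight minus \(\sum_i\abs{x_i}\).
That weight is
\[
\sum_i\abs{x_i}(1+20\uu^2)^{t_i}(1+\uu)^{r_i},
\]
where \(t_i\) counts the pair additions that involve \(x_i\), and \(r_i\)
counts those in which \(x_i\) belongs to the second operand.
We have \(t_i\leq k(m-1)\leq kn^{1/k}\), \(r_i\leq k\), and \(r_1=0\).
Therefore
\begin{equation}
\label{eq:cascade}
\Bigl\lvert h+h'-\sum_ix_i\Bigr\rvert
\leq\nu\abs{x_1}+\bigl((1+\nu)(1+\uu)^k-1\bigr)\sum_{i\geq2}\abs{x_i}.
\end{equation}
The final addition contributes a further factor \(1+\uu\), and the products in
a dot product contribute another.
Since \((1+\uu)^j\leq1+\gamma_j\), the first two bounds follow.

In substitution and in Doolittle's method, each computed entry has the form
\(y=(c-\sum_ra_rb_r)/p\) with at most \(n-1\) products.
For entries of \(\hat U\) we have \(p=1\).
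Apply Algorithm~\ref{alg:cascade} to the numerator, with \(c\) as the first
term.
Put
\[
R=c-\sum_ra_rb_r-p\hat y,\qquad M=\sum_r\abs{a_rb_r}+\abs{p\hat y}.
\]
The final addition and the division give
\(\abs{h+h'-p\hat y}\leq\gamma_2\abs{p\hat y}\).
Together with~\eqref{eq:cascade} and the errors in the products, this gives
\[
\abs{R}\leq\nu\abs{c}+\bigl((1+\nu)(1+\gamma_{k+1})-1\bigr)M.
\]
Insert \(\abs{c}\leq M+\abs{R}\) and solve for \(\abs{R}\).
The result is the stated bound for one entry of \(b-T\hat x\) or of
\(A-\hat L\hat U\).

If the leading block of \(A\) is the identity, the off-diagonal entries of the
leading blocks of \(\hat L\) and \(\hat U\) are computed as sums of zeros.
Each pivot used as a divisor is then a computed sum of \(1,0,\dotsc,0\).
It is nonzero by~\eqref{eq:cascade} and \(\nu<1\).
Finally, Algorithm~\ref{alg:cascade} uses \(8(n-1)+1\) additions.
\end{proof}

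\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof for the functional}
\label{app:functional}

\begin{proof}[Proof of Lemma~\ref{lem:functional}]
Let \(K_j(X)=\max\{\sum_{\omega\in I}X_\omega:\#I\leq s_j\}\), where \(I\) may
be empty.
The entries of rank greater than \(s_j\) sum to \(S(X)-K_j(X)+K_j(-X)\).
Hence
\[
F(X)=\sum_{j=1}^k\bigl(S(X)-K_j(X)+K_j(-X)\bigr).
\]
This shows that \(F\) is continuous, odd, and positively homogeneous, and that
it vanishes on vectors with at most \(d\) nonzero entries.
Since \(0\leq K_j(\pm X)\leq s_j\norm{X}_\infty\) and
\(\sum_js_j\leq2q^{k-1}d\), it also gives~\eqref{eq:flat}.

Put \(Z=X+Y\), \(W_t=-Y+tZ\), and \(\lambda=\max\{\norm{X}_1,\norm{Y}_1\}\).
Then \(\norm{W_t}_1\leq\lambda\) for \(0\leq t\leq1\).
Finitely many points cut \([0,1]\) into intervals on which the signs and the
order of the entries of \(W_t\) are constant.
On each of them \(F(W_t)\) is affine, so
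\begin{equation}
\label{eq:integral}
F(X)+F(Y)=F(W_1)-F(W_0)=\int_0^1\sum_\omega\ell_{W_t}(\omega)Z_\omega\,dt.
\end{equation}
As \(0\leq\ell_{W_t}\leq k\), replacing \(Y\) by \(-Y\)
gives~\eqref{eq:lipschitz}.

By~\eqref{eq:integral}, the left-hand side of~\eqref{eq:defect} is at most
\[
\int_0^1\sum_\omega\abs{Z_\omega}\,
\abs{\ell_Z(\omega)-\ell_{W_t}(\omega)}\,dt.
\]
The last factor counts the thresholds \(s_j\) that separate the two ranks.
These thresholds have consecutive indices, so
\[
\abs{\ell_Z-\ell_{W_t}}\leq1+\sum_{j=1}^{k-1}\Bigl(
\mathbf 1[\rk_Z\leq s_j,\ \rk_{W_t}>s_{j+1}]
+\mathbf 1[\rk_{W_t}\leq s_j,\ \rk_Z>s_{j+1}]\Bigr).
\]
The term \(1\) contributes \(\norm{Z}_1\).
For the other terms we use two facts about any vector \(V\).
At most \(2s_j\) entries have rank at most \(s_j\), and an entry of rank
greater than \(s_{j+1}\) has modulus at most \(\norm{V}_1/s_{j+1}\).

The first indicator vanishes outside a fixed set of at most \(2s_j\) points.
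At such a point it requires \(\abs{-Y_\omega+tZ_\omega}\leq\lambda/s_{j+1}\).
If \(Z_\omega\neq0\), this holds on an interval of length at most
\(2\lambda/(s_{j+1}\abs{Z_\omega})\).
Its contribution is therefore at most
\(2s_j\cdot2\lambda/s_{j+1}=4\lambda/q\).

For each \(t\), the second indicator is nonzero at no more than \(2s_j\)
points, and there \(\abs{Z_\omega}\leq2\lambda/s_{j+1}\).
It also contributes at most \(4\lambda/q\).
Summing over \(j\) proves~\eqref{eq:defect}.
\end{proof}

\subsection{Proof for linear schemes}
\label{app:scheme}

\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
We may assume that \(\eps\leq(k+1)\uu\leq\rho\).
Set
\[
\tau=\rho\uu,\qquad\theta=(1-3\rho)\uu,\qquad
q=\Bigl\lfloor\frac{16k}{\rho^2\uu}\Bigr\rfloor.
\]
Then \(q\geq2\), \(q\tau\geq16(k-1)/\rho\), and \(q^{k-1}\leq\rho n\).
We use Lemma~\ref{lem:functional} with
\(\Omega=\{1,\dotsc,n\}\times\{-1,1\}^N\) and \(d=2^N\).

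For each \(\omega=(i,\xi)\in\Omega\) we construct two runs on the input
\(e_i\).
The values of \(v_g\) in these runs form two vectors
\(V_g,V_g'\in\mathbb R^\Omega\).
A prime always refers to the second family of runs, and products and absolute
values of vectors are taken entrywise.
Define
\[
G(X,X')=S(X)-S(X')-\theta\bigl(F(X)+F(X')\bigr).
\]
We shall choose the errors so that
\begin{equation}
\label{eq:invariant}
G(V_g,V_g')=0\qquad\text{for all }g<N.
\end{equation}
For \(g\leq n\), the vector \(V_g=V_g'\) is the indicator of the \(d\) points
with \(i=g\), so~\eqref{eq:invariant} holds.

For \(g>n\), let \(Z_g=\alpha_gV_{l(g)}+\beta_gV_{r(g)}\) be the value before
rounding.
We take
\begin{equation}
\label{eq:choice}
V_g=(1+\tau\xi_g)Z_g+\sigma_g\abs{Z_g},\qquad
V_g'=(1+\tau\xi_g)Z_g'-\sigma_g\abs{Z_g'},
\end{equation}
where \(\sigma_g\) is a number, independent of \(\omega\), with
\(\abs{\sigma_g}\leq\uu-\tau\).
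Any such choice is admissible in every run.
By induction, \(V_g\) and \(V_g'\) depend only on \(i,\xi_1,\dotsc,\xi_g\),
while \(Z_g\) and \(Z_g'\) do not depend on \(\xi_g\).

\medskip
\noindent\emph{Step 1: the signs \(\xi\) limit cancellation.}
Fix \(g>n\), and write \(l=l(g)\), \(r=r(g)\), \(X=\alpha_gV_l\), and
\(Y=\beta_gV_r\).
We claim that
\begin{equation}
\label{eq:cancellation}
\max\{\norm{X}_1,\norm{Y}_1\}\leq\frac2\tau\norm{Z_g}_1.
\end{equation}
If \(r\leq n\), then \(X\) and \(Y\) have disjoint supports and the claim is
clear.
If \(r>n\), then \(Z_g\) is the sum of \(\tau\xi_r\beta_gZ_r\) and a vector that
does not depend on \(\xi_r\), because \(l<r\).
Pairing the points of \(\Omega\) that differ only in \(\xi_r\) gives
\[
\norm{Z_g}_1\geq\tau\norm{\beta_gZ_r}_1\geq\frac{\tau}{1+\uu}\norm{Y}_1.
\]
Since \(\norm{X}_1\leq\norm{Y}_1+\norm{Z_g}_1\) and \(1+\uu+\tau\leq2\), we
obtain~\eqref{eq:cancellation}.
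Now~\eqref{eq:defect} and \(q\tau\geq16(k-1)/\rho\) yield
\begin{equation}
\label{eq:local-defect}
\abs{F(Z_g)-F(X)-F(Y)}\leq(1+\rho)\norm{Z_g}_1.
\end{equation}
The same holds for the second family.

\medskip
\noindent\emph{Step 2: the number \(\sigma_g\) restores the equation.}
Let \(n<g<N\), assume~\eqref{eq:invariant} for smaller indices, and put
\(M=\norm{Z_g}_1+\norm{Z_g'}_1\).
By homogeneity, \(G(X,X')=G(Y,Y')=0\).
As \(S\) is linear, \eqref{eq:local-defect} gives
\[
\abs{G(Z_g,Z_g')}\leq\theta(1+\rho)M.
\]
We have \(S(\xi_gZ_g)=S(\xi_gZ_g')=0\).
Hence~\eqref{eq:choice} gives
\[
S(V_g)-S(V_g')=S(Z_g)-S(Z_g')+\sigma_gM.
\]
By~\eqref{eq:lipschitz}, \(F(V_g)+F(V_g')\) differs from \(F(Z_g)+F(Z_g')\) by
at most \(k\uu M\leq\rho M\).
Therefore
\[
\abs{G(V_g,V_g')-\sigma_gM}\leq\theta(1+2\rho)M\leq(\uu-\tau)M.
\]
So \(G(V_g,V_g')\) is nonnegative at \(\sigma_g=\uu-\tau\) and nonpositive at
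\(\sigma_g=-(\uu-\tau)\).
It is continuous in \(\sigma_g\), and hence vanishes for some admissible value.
This proves~\eqref{eq:invariant}.

\medskip
\noindent\emph{Step 3: the last operation.}
Now let \(g=N\) and \(Z=Z_N=X+Y\).
At each \(\omega\), both \((1+\uu)Z_\omega\) and \((1-\uu)Z_\omega\) are
possible outputs.
Thus \(\abs{Z_\omega-1}+\uu\abs{Z_\omega}\leq\eps\), and so
\begin{equation}
\label{eq:last}
\abs{Z_\omega-1}\leq\eps-(1-\rho)\uu.
\end{equation}

We must have \(r>n\), since otherwise the output would involve only two of the
\(n\geq10\) inputs.
Changing \(\delta_r\) does not affect \(v_l\), because \(l<r\).
Hence both numbers \(X_\omega+(1\pm\uu)\beta_N(Z_r)_\omega\) are possible
outputs, and \(\uu\norm{\beta_NZ_r}_\infty\leq\eps\leq(k+1)\uu\).
This gives \(\norm{Y}_\infty\leq(1+\rho)(k+1)\).
With \(\norm{Z}_\infty\leq1+\rho\) we get
\[
\norm{X}_\infty+\norm{Y}_\infty\leq(1+\rho)(2k+3)\leq3(k+1).
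\]
By~\eqref{eq:flat} and \(q^{k-1}\leq\rho n\),
\[
F(X)+F(Y)\geq kS(Z)-6(k+1)\rho nd\geq nd\bigl((1-\rho)k-6(k+1)\rho\bigr).
\]
This bound and~\eqref{eq:last} hold for the second family too.

Finally, \eqref{eq:invariant} for the two operands gives
\[
S(Z)-S(Z')=\theta\bigl(F(X)+F(Y)+F(X')+F(Y')\bigr).
\]
By~\eqref{eq:last}, the left-hand side is at most \(2nd(\eps-(1-\rho)\uu)\).
Dividing by \(2nd\), we conclude that
\[
\eps\geq(1-\rho)\uu+(1-4\rho)k\uu-6(k+1)\rho\uu\geq(1-10\rho)(k+1)\uu.
\qedhere
\]
\end{proof}

\subsection{Proof for the linearization}
\label{app:linearization}

\begin{proof}[Proof of Lemma~\ref{lem:linearization}]
We call inputs, constants, and results of operations \emph{nodes}.
Call an algorithm \emph{linear} if each step is an addition
\((\pm v_l\pm v_r)(1+\delta)\) or a scaling \(cv_l(1+\delta)\), where \(c\) is
a fixed real number and the operands are inputs or earlier results.
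The value zero is obtained by scaling with \(c=0\).

A linear algorithm whose error on coordinate vectors is at most \(\eps<1\)
yields an \(\eps\)-accurate linear scheme.
Indeed, we can express each node as a fixed multiple of a node of the scheme,
by induction.
We set \(\delta=0\) in every scaling, and in every addition whose operands are
multiples of the same node.
Each other addition becomes a step~\eqref{eq:scheme}.
The output is not a multiple of an input, since \(n\geq2\) and \(\eps<1\).
We absorb its factor into the step that produces it, and discard the later
steps.
Note that this construction uses only runs in which all scalings are exact.

\medskip
\noindent\emph{Summation.}
Let \(c_g\) be the value of node \(g\) when \(x=0\) and all operations are
exact.
Call the node \emph{active} if \(c_g=0\).
The inputs and the output are active, and no divisor is active.

Fix \(x\) and arbitrary admissible errors for the active operations.
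We claim that, for small \(t>0\), there is a run on \(tx\) with these errors in
which each inactive node equals \(c_g\) exactly, and each active node equals
\(tv_g+O(t^2)\).
Here the \(v_g\) are the nodes of a fixed linear algorithm, run on \(x\) with
the given errors.

The claim follows by induction.
An inactive operation has exact result \(c_g+O(t)\) with \(c_g\neq0\), so an
error of size \(O(t)\) rounds it to \(c_g\).
An active operation is of one of four kinds.
\begin{itemize}
\item A sum or difference of two active nodes gives an addition.
\item A sum or difference of two inactive nodes is exactly zero.
\item A product of an active node \(l\) and any node \(r\) gives a scaling of
\(v_l\) by \(c_r\).
\item A quotient of an active node \(l\) by an inactive node \(r\) gives a
scaling of \(v_l\) by \(1/c_r\).
\end{itemize}
Divide the error bound by \(t\) and let \(t\to0\).
The linear algorithm then has error constant \(\eps\), which proves part~1.

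\medskip
\noindent\emph{Dot products.}
Fix \(y=(s,\dotsc,s)\trans\), and apply the same construction in the variable
\(x\).
The values \(c_g(s)\) are rational functions of \(s\).
They are analytic at \(s=0\), and the divisors are nonzero there, because the
algorithm does not divide by zero at \(x=y=0\).
For all small \(s>0\), the active nodes are those with \(c_g\equiv0\).
We obtain a linear algorithm with a fixed list of steps, whose scaling factors
\(c(s)\) are analytic at \(0\).
For all small \(s>0\), every run satisfies
\begin{equation}
\label{eq:scaled}
\Bigl\lvert v_{\mathrm{out}}-s\sum_ix_i\Bigr\rvert\leq\eps s\norm{x}_1.
\end{equation}

Let \(p_g(x,\delta)\) be the value of node \(g\) of this linear algorithm at
\(s=0\).
It is a polynomial.
Call the node \emph{small} if \(p_g\equiv0\), and \emph{large} otherwise.
The inputs are large, and the output is small by~\eqref{eq:scaled}.
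The polynomials \(p_g\) do not involve the errors of small nodes.

Fix \((x,\delta)\) with all \(\abs{\delta_g}<\uu\) and with
\(p_g(x,\delta)\neq0\) at every large node.
Such points are dense.
For small \(s\), we can change the errors of the large nodes by \(O(s)\) so that
each large node equals \(p_g(x,\delta)\) exactly, and each small node equals
\(sw_g+O(s^2)\).
This follows by induction as before, since a small node is of one of four
kinds.
\begin{itemize}
\item An addition of two small nodes gives
\(w_g=(\pm w_l\pm w_r)(1+\delta_g)\).
\item An addition of two large nodes whose polynomials cancel is exactly zero,
so \(w_g=0\).
\item A scaling of a small node gives \(w_g=c(0)w_l(1+\delta_g)\).
\item A scaling of a large node with \(c(0)=0\) gives
\(w_g=c'(0)p_l(1+\delta_g)\).
\end{itemize}
The large \(p_g\) and the small \(w_g\) are the nodes of a new linear
algorithm.
Dividing~\eqref{eq:scaled} by \(s\) and letting \(s\to0\) gives
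\(\abs{w_{\mathrm{out}}-\sum_ix_i}\leq\eps\norm{x}_1\).
By continuity, this holds for all \(x\) and all admissible \(\delta\).

The output is a linear combination of the nodes of the fourth kind.
Neither the coefficients nor the operands \(p_l\) depend on the errors of these
nodes.
Let \(w\) be the output of a run on \(e_i\) in which all scalings are exact.
Setting all errors of the fourth kind to \(\uu\), or all to \(-\uu\), gives the
outputs \((1\pm\uu)w\).
Hence \(\abs{w-1}+\uu\abs{w}\leq\eps\), and
\(\abs{w-1}\leq\eps-(1-\eps)\uu\).
The construction at the start of the proof now gives part~2.
\end{proof}

\subsection{Proof for the refinement step}
\label{app:refinement}

\begin{proof}[Proof of Lemma~\ref{lem:refinement}]
Given \(x,y\in\mathbb R^m\), put \(M=\abs{x}\trans\abs{y}\).
Use the given dot product algorithm to compute \(z\) with
\(\abs{z-x\trans y}\leq\zeta M\).
Pad \(x\) and \(y\) with zeros to length \(n-1\).
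We first show how to compute \(\tilde x\), \(\tilde y\), and \(w\) such that
\begin{equation}
\label{eq:refine}
\begin{gathered}
\abs{x-\tilde x}\leq O(\zeta)\abs{x},\qquad
\abs{y-\tilde y}\leq O(\zeta)\abs{y},\\
\abs{z-\tilde y\trans\tilde x-w}
\leq\eps\bigl(\abs{\tilde y}\trans\abs{\tilde x}+\abs{w}\bigr).
\end{gathered}
\end{equation}
Consider
\[
T=\begin{pmatrix}I&0\\y\trans&1\end{pmatrix},\qquad
b=\begin{pmatrix}x\\z\end{pmatrix},\qquad
A=\begin{pmatrix}I&x\\y\trans&z\end{pmatrix}.
\]
Given a triangular solver, apply it to \(T\) and \(b\).
Let \(\tilde x\) and \(w\) be the two blocks of the computed solution, and put
\(\tilde y=y\).
Then~\eqref{eq:refine} follows from the error bound of the solver.

Given an LU algorithm, apply it to \(A\), where it cannot break down.
We claim that the leading blocks of order \(n-1\) of \(\hat L\) and \(\hat U\)
are diagonal.
Let \(p<n\), and suppose that this holds for the first \(p-1\) columns of the
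former and the first \(p-1\) rows of the latter.
Then \((\hat L\hat U)_{pj}\) consists of the single term \(\hat u_{pj}\) for
\(j\geq p\), and \((\hat L\hat U)_{ip}\) of the single term
\(\hat l_{ip}\hat u_{pp}\) for \(i>p\).
Hence
\[
\abs{a_{pj}-\hat u_{pj}}\leq\eps\abs{\hat u_{pj}},\qquad
\abs{a_{ip}-\hat l_{ip}\hat u_{pp}}\leq\eps\abs{\hat l_{ip}\hat u_{pp}}.
\]
So \(\abs{1/\hat u_{pp}-1}\leq\eps\), and zero entries of \(A\) in these
positions give zero entries of the factors.
This proves the claim by induction.
The same inequalities, and the error bound for the entry \((n,n)\),
give~\eqref{eq:refine} with \(\tilde x_p=\hat u_{pn}\),
\(\tilde y_p=\hat l_{np}\), and \(w=\hat u_{nn}\).

It follows from~\eqref{eq:refine} that \(\abs{w}=O(\zeta)M\), and then that
\[
\abs{z-w-\tilde y\trans\tilde x}\leq(\eps+O(\zeta^2))M.
\]
Write
\[
x\trans y=\tilde y\trans\tilde x+d_1+d_2,\qquad
d_1=(y-\tilde y)\trans x,\qquad d_2=\tilde y\trans(x-\tilde x).
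\]
Only the first \(m\) terms of \(d_1\) and \(d_2\) can be nonzero, and their
moduli sum to \(O(\zeta)M\).
We form the differences and apply the given dot product algorithm.
This yields \(\hat d_1\) and \(\hat d_2\) with errors \(O(\zeta^2)M\).
Then \(c=\fl(\fl(\hat d_1+\hat d_2)-w)\) differs from \(d_1+d_2-w\) by
\(O(\zeta^2)M\), so
\[
\abs{z+c-x\trans y}\leq(\eps+O(\zeta^2))M.
\]
Returning \(\fl(z+c)\) gives a straight-line algorithm with the required error
constant.
\end{proof}

\subsection{Proof of the lower bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to consider algorithms with error constant
\(\eps\leq(k+2)\uu\leq2\rho\).
For summation, combine Lemmas~\ref{lem:linearization} and~\ref{lem:scheme}.
For dot products, the same lemmas give
\[
\eps\geq(1-10\rho)(k+1)\uu+(1-\eps)\uu\geq(1-10\rho)(k+2)\uu.
\]

For the remaining kernels, \eqref{eq:parameters} gives \(2/\rho\leq1/\uu\) and
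\(16k/(\rho^2\uu)\leq4/\uu^3\leq\uu^{-4}\).
Hence
\begin{equation}
\label{eq:n0}
n_0\leq\uu^{-4k}.
\end{equation}
Theorem~\ref{thm:upper}, with \(4k\) levels, gives a dot product algorithm of
length \(n_0\) with error constant \(\zeta=C_1(k+1)\uu\), where \(C_1\geq2\) is
absolute.
The claim is trivial if \(\rho\geq1/C\).
Taking \(C\geq4C_1\), we may therefore assume that \(\zeta\leq1/4\).
Lemma~\ref{lem:refinement} with \(m=n_0\) now gives
\[
\eps\geq(1-10\rho)(k+2)\uu-\uu-O\bigl((k+1)^2\uu^2\bigr)
\geq(1-C\rho)(k+1)\uu
\]
for a sufficiently large absolute constant \(C\).
\end{proof}

\section{Proofs for Section~\ref{sec:regimes}}
\label{app:regimes}

\begin{proof}[Proof of Corollary~\ref{cor:staircase}]
In Theorem~\ref{thm:upper} we have \(\nu=o(\uu)\), since
\(n^{1/k}\uu\to0\).
For each fixed \(\rho\in(0,1/10]\), the hypotheses of Theorem~\ref{thm:lower}
eventually hold, since \(n\uu^{k-1}\to\infty\).
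Now let \(\rho\to0\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
For the upper bound, use Theorem~\ref{thm:upper} with
\(k=\lceil\kappa-1\rceil\).
Then \(n^{1/k}\leq1/\uu\) and \(\nu\leq e^{20\kappa\uu}-1\).

For the lower bound, take \(\rho=1/(2C)\) in Theorem~\ref{thm:lower}.
If \(c_0\) is small enough, the case \(k=1\) gives \(\eps^\star(n)\geq\uu\).
This suffices when \(\kappa\leq5\).
Otherwise, let \(k\) be the largest integer with \((k+1)\uu\leq\rho\) and
\(4k<\kappa-1\).
Then \(n>n_0\) by~\eqref{eq:n0}, so \(\eps^\star(n)\geq(k+1)\uu/2\).
By maximality, either \((k+2)\uu>\rho\) or \(4(k+1)\geq\kappa-1\).
The claim follows in both cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:second}]
Apply Theorem~\ref{thm:lower} with one level and \(\rho=1/n\), and let
\(\uu\to0\).
This gives \(c\geq2(1-10/n)\) for every \(n\geq10\), so \(c\geq2\).

Now let \(k=\lfloor c\rfloor-1\), and fix \(\rho\) so small that
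\(\eta=(1-10\rho)(k+2)-c>0\).
Take \(\uu=Kn^{-1/k}\), where \(K\) is a constant.
If \(K\) is large enough, Theorem~\ref{thm:lower} applies with \(k+1\) in place
of \(k\) for all large \(n\).
It gives \(f(n)\uu\geq\eta\), that is, \(f(n)\geq(\eta/K)n^{1/k}\).

The converse follows from Theorem~\ref{thm:upper} when \(n^{1/k}\uu^2\leq1\).
Otherwise it follows from \(\opt{sum}(n)\leq1\), which is achieved by returning
zero.
\end{proof}

\section{Proofs for Section~\ref{sec:branching}}
\label{app:branching}

\begin{proof}[Proof of Theorem~\ref{thm:branching}]
We may assume that \(\eps\leq1/2\).
Put \(\tau=\rho\uu\) and \(\theta=(1-4\rho)\uu\).

\medskip
\noindent\emph{A reference run.}
The logarithms of the distinct nonzero moduli of the constants are at least
\(\log(1+\uu)\geq\tau\) apart.
Extend them to a set \(\Gamma\subset\mathbb R\), unbounded in both directions,
whose consecutive points are between \(\tau/2\) and \(\tau\) apart.
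Choose \(B\in\Gamma\) with \(0\leq B-\log(1/\uu)\leq\tau\), and put
\(P=B+1/\rho\).

Let all inputs equal \(e^B\), so that their sum is \(s=ne^B\).
The assumption on \(n\) gives
\begin{equation}
\label{eq:size}
\log(s/4)\geq kP.
\end{equation}
In the reference run, each nonzero exact result \(c\) is rounded to the number
\(\hat c\) of the same sign for which \(\log\abs{\hat c}\) is a point of
\(\Gamma\) nearest to \(\log\abs{c}\).
This run is admissible, so it stops with an output \(\hat s\geq s/2\).

\medskip
\noindent\emph{The distortion.}
Let \(\psi\) be the odd function that vanishes on \([0,B]\), rises linearly to
\(1\) on \([B,P]\), and satisfies \(\psi(t+P)=\psi(t)+1\) for \(t\geq0\).
It is nondecreasing and \(\rho\)-Lipschitz.
It also satisfies
\begin{align}
\abs{\psi(t)-\psi(t')}&\leq1\quad\text{if }\abs{t-t'}\leq P,
\label{eq:window}\\
\abs{\psi(t+t')-\psi(t)-\psi(t')}&\leq1\quad\text{for all }t,t'.
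\label{eq:quasi}
\end{align}
For arguments of the same sign, \eqref{eq:window} follows from monotonicity.
For opposite signs, convexity on \([0,P]\) gives
\(\psi(\abs{t})+\psi(\abs{t'})\leq\psi(\abs{t}+\abs{t'})\leq1\).

Inequality~\eqref{eq:quasi} is the familiar estimate for lifts of monotone
circle maps.
If \(t\geq0\) and \(jP\leq t'\leq(j+1)P\) with an integer \(j\geq0\), then both
\(\psi(t+t')-\psi(t)\) and \(\psi(t')\) lie in \([j,j+1]\).
The general case follows by oddness, since two of the three numbers \(t\),
\(t'\), and \(-t-t'\) have the same sign.

For \(\eta\in\{\theta,-\theta\}\), define
\[
g(v)=\exp\bigl(\eta\,\psi(\log\abs{v})\bigr),\qquad
\phi(v)=g(v)v,\qquad\phi(0)=0.
\]
The function \(\phi\) is odd and strictly increasing, and it fixes the inputs
and the constants.
We claim that applying \(\phi\) to every value of the reference run gives
another admissible run.
All comparisons have the same outcomes.
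It therefore suffices to show that each operation \(c=a\circ b\), with rounded
result \(\hat c\), satisfies
\begin{equation}
\label{eq:admissible}
\phi(\hat c)=\bigl(\phi(a)\circ\phi(b)\bigr)e^\mu,\qquad
\abs{\mu}\leq\theta+2\theta\rho+\tau,
\end{equation}
and likewise for square roots.
Indeed, \(\theta+2\theta\rho+\tau\leq(1-\rho)\uu\leq\log(1+\uu)\).

If \(c=0\), both sides of~\eqref{eq:admissible} vanish.
Otherwise the rounding contributes
\[
\abs{\log(\phi(\hat c)/\phi(c))}\leq(1+\theta\rho)\tau/2\leq\tau.
\]
For products, quotients, and square roots, \eqref{eq:quasi} bounds the
remaining contribution by \(\theta\).

It remains to treat \(c=a+b\), where we may assume \(\abs{a}\geq\abs{b}\).
If \(b\neq0\), the Lipschitz bound and Bernoulli's inequality give
\[
\abs{b}\,\Bigl\lvert\frac{g(b)}{g(a)}-1\Bigr\rvert
\leq\abs{b}\bigl(\abs{a/b}^{\theta\rho}-1\bigr)
\leq\theta\rho(\abs{a}-\abs{b})\leq\theta\rho\abs{c}.
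\]
Hence, also when \(b=0\),
\begin{equation}
\label{eq:addition}
\phi(a)+\phi(b)=g(a)\,c\,e^\chi,\qquad\abs{\chi}\leq2\theta\rho.
\end{equation}
Since \(c\neq0\) and the points of \(\Gamma\) are at least \(\tau/2\) apart, we
have \(\tau\abs{a}/4\leq\abs{c}\leq2\abs{a}\).
Moreover, \(\log(4/\tau)\leq P\).
So~\eqref{eq:window} gives \(\abs{\log(g(a)/g(c))}\leq\theta\), which
proves~\eqref{eq:admissible}.

\medskip
\noindent\emph{Part 1.}
Choose \(\eta\) so that \(\eta\log(\hat s/s)\geq0\).
By~\eqref{eq:size} we have \(\psi(\log\hat s)\geq k\).
The output of the distorted run thus satisfies
\(\abs{\log(\phi(\hat s)/s)}\geq k\theta\), and
\[
\eps\geq1-e^{-k\theta}\geq(1-5\rho)k\uu.
\]

\medskip
\noindent\emph{Part 2.}
We make two changes.
First, we truncate the values of \(\psi\) to \([-k,k]\).
This preserves the Lipschitz bound and~\eqref{eq:window}, and~\eqref{eq:quasi}
is no longer needed.
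Second, we remove from \(\Gamma\) the points at distance less than \(\theta\)
from \(\log s\).
No input or constant is affected.
The new reference run has \(\abs{\log(\hat c/c)}\leq\theta+\tau\), so it is
still admissible.

If \(\abs{c}<s/2\), the rounding of \(c\) is as before, and the proof
of~\eqref{eq:admissible} is unchanged.
If \(\abs{c}\geq s/2\), then \(\abs{a}\) and \(\abs{\hat c}\) are at least
\(s/4\).
By~\eqref{eq:size}, \(g(a)=g(\hat c)=e^{\eta k}\).
Now~\eqref{eq:addition} gives \(\abs{\mu}\leq(\theta+\tau)+2\theta\rho\), which
is again~\eqref{eq:admissible}.

The new reference output satisfies \(\abs{\log(\hat s/s)}\geq\theta\).
Choosing the sign of \(\eta\) as in part~1, we get
\(\abs{\log(\phi(\hat s)/s)}\geq(k+1)\theta\).
Therefore
\[
\eps\geq1-e^{-(k+1)\theta}\geq(1-5\rho)(k+1)\uu.
\qedhere
\]
\end{proof}

\end{document}
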